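# Faster Learning of Unions of Boxes with Adaptive Virtual Threshold Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Maass and Warmuth showed that unions of $k$ axis-parallel boxes in $\{1,\ldots,n\}^d$ can be learned on-line with an optimal number $O(kd\log n)$ of mistakes in time $O((kd\log n)^{2d})$ per trial. We replace the exponent $2d$ by $\epsilon d$, for every constant $\epsilon>0$. The mistake bound stays optimal up to a factor that depends only on $\epsilon$, and not on the dimension. The algorithm is deterministic and tolerates noise, and its time per trial does not grow with the amount of noise.

The method is to cut every box on-line into a number of pieces that is independent of $d$, and to run Winnow on the pieces. We also show that, under a planted clique hypothesis for sparse random graphs, no noise-tolerant algorithm with an optimal mistake bound has an exponent $o(d)$.

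## 1 Introduction

We present a way of choosing the input variables of a virtual threshold gate adaptively, which speeds up the on-line learning of unions of boxes. We work in Littlestone's model [Lit88]. The learner sees one instance per trial, guesses its label, and is then told the label. It is judged by its worst-case number of wrong guesses (*mistakes*) and by the time it spends on a trial.

Let $X_n=\{1,\ldots,n\}$, and let $\bigcup_{\le k}\mathrm{BOX}_n^d$ be the class of unions of at most $k$ axis-parallel boxes in $X_n^d$. Maass and Warmuth [MW98, Theorem 7] learn this class by running the algorithm Winnow with one "virtual" variable for each box. Variables of equal weight are stored together in blocks, as in earlier work of Auer [Aue93]. On a sequence with $z$ errors their algorithm makes $O(kd\log n+z)$ mistakes and needs $O((kd\log n+z)^{2d})$ time per trial. They also prove that $\Omega(kd\log n)$ mistakes are unavoidable (for $d\ge2$ and $n\ge 2k$). Their result removed $d$ from the exponent of the mistake bound of Bshouty, Goldberg, Goldman and Mathias [BGGM98], and left the running time as the quantity to be improved.

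We prove that for every constant $\epsilon>0$ one can have
$$O(kd\log n+z)\ \text{mistakes}\qquad\text{and}\qquad O\big((kd\log n)^{\epsilon d}\big)\ \text{time per trial.}$$
Both hidden constants depend on $\epsilon$ alone, so the dimension may vary. If the dimension is fixed, as in [MW98], then $O(k\log n+z)$ mistakes can be combined with time $k^{\epsilon}(\log\log n)^{O(1)}$.

We know of no earlier algorithm with $O(kd\log n)$ mistakes and such a running time. The faster algorithms of Beimel and Kushilevitz [BK98] and of Atıcı and Servedio [AS08] restrict the boxes, and most of them use membership queries. Sums of virtual weights can be estimated by Markov chains [CLS01], but to our knowledge this has not given a better worst-case bound for boxes. Exact simulation of Winnow is hard already over all monotone monomials [KRS05]. The closest speedup is the data structure of Agarwal, Har-Peled, Raychaudhury and Sintos [AHRS23]. It maintains multiplicative weights for $m$ boxes in $\mathbf R^D$, known in advance, in time $O(m^{(D-1)/2}\log n)$ per operation. The virtual variables of [MW98] form a space of dimension $D=2d$, so an on-line version of it would give the exponent $d-1/2$.

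Instead of simulating the old gate faster, we change its variables. Suppose for the moment that the $m$ instances on which mistakes occur are known in advance. Divide the boundaries of a box into $r$ groups. Locate each boundary of the first group within a slab that holds about an $m^{-1/r}$ fraction of the points. A point that is clearly on the inner side of all these slabs moves on to the next group. The points that fall into a slab are few, and for them the same group is examined again with finer slabs. Each of the two outcomes can occur at most $r$ times. The box is therefore cut into at most $4^r$ pieces, whatever the dimension, and each piece is described by $O(d)$ indices with about $m^{1/r}$ values each.

Trees of fan-out $m^{1/r}$ go back to the range searching structures of Bentley and Maurer [BM80]. These treat one coordinate at a time, which makes the number of pieces exponential in $d$. Besides avoiding that factor, we have to choose the slabs before the points are known, and to keep the cost of adapting them within the optimal mistake bound.

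**Other learning models:** Our hypothesis changes only after a mistake. The results therefore carry over to learning with arbitrary equivalence queries [Ang88], and by the conversion of [Lit89] to the PAC model. As in [MW98], the hypotheses lie outside the target class.

**Outline of the paper:** Section 2 fixes notation, and Section 3 describes the version of Winnow that we need. Section 4 contains the algorithm and its analysis. Section 5 gives two limits on further improvement. The data structure is described in the appendix.

## 2 Preliminaries

Logarithms are to base 2. By enlarging the domain we may assume that $n\ge2$ is a power of 2. The learner knows $k$, $d$ and $n$. Time is counted on a unit-cost RAM, and the time for a trial includes both the prediction and the update.

Fix target boxes $B_1,\ldots,B_{k'}$ with $k'\le k$. An example with label 1 has one *error* if it lies in no $B_j$. An example with label 0 has one error for each $B_j$ that contains it. We write $z$ for the total number of errors in a sequence. The learner does not know $z$. These are the attribute errors of the disjunction with one variable per box, which is the quantity to which the proof of [MW98, Theorem 7] applies the noise bound of Winnow. For disjoint boxes $z$ is the number of wrong labels. For overlapping boxes a wrong label 0 may count several times, here as in that proof.

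Put $D=2d$ and replace each instance $y\in X_n^d$ by
$$x=(y_1,\ldots,y_d,\;n+1-y_1,\ldots,n+1-y_d)\in X_n^D .$$
Membership in a box then becomes a coordinatewise inequality $x\le b$. We call $b\in X_n^D$ the *corner* of the box.

The instances on which mistakes occur are denoted $x^0,x^1,\ldots$. *Time $\tau$* consists of the trials that are preceded by exactly $\tau$ mistakes. Thus the state at time $\tau$ is the one in which $x^\tau$ is misclassified.

## 3 The Winnow algorithm

We use Littlestone's Winnow2 [Lit88] with a growing set of Boolean variables. At the beginning of each time $\tau$ a batch of new variables joins, with positive weights of total at most $1/4$. The value of a variable may depend on the current instance and on the earlier mistakes.

The algorithm predicts 1 iff the variables with value 1 have total weight at least 1. After a mistake on label 1 (a *promotion*) their weights are doubled. After a mistake on label 0 (a *demotion*) they are halved. We need two facts, both proved by Littlestone's argument.

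**(3.1)** *If $P$ of the first $M$ mistakes are promotions, then $M\le 6P$.*

A promotion adds less than 1 to the total weight, and a demotion removes at least $1/2$. Hence $0\le M/4+P-(M-P)/2$.

**(3.2)** *Let $V$ be a set of variables that join at time $s$ with total weight $2^{-c}$, and suppose that they agree with each other on each of $x^s,\ldots,x^\tau$. Among those of these mistakes on which they have value 1, the promotions outnumber the demotions by at most $c+1$.*

The weight of $V$ is doubled only when it is less than 1, so it stays below 2.

## 4 Efficient On-line Learning of Unions of Boxes

**Theorem 1:** *For every $\epsilon\in(0,1]$ there is a deterministic on-line learning algorithm that, for all $k$, $d$ and $n$, makes at most $2^{O(1/\epsilon)}kd\log n+24z$ mistakes on every sequence with at most $z$ errors w.r.t. a target in $\bigcup_{\le k}\mathrm{BOX}_n^d$. It takes $O((kd\log n)^{\epsilon d})$ time per trial, with a constant that depends only on $\epsilon$.*

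This is a special case of the following trade-off.

**Theorem 2:** *Let $r\ge1$ be an integer and $\lambda=r+\log(kd\log n)$. There is a deterministic on-line learning algorithm for $\bigcup_{\le k}\mathrm{BOX}_n^d$ that makes at most*
$$576\,r^2\,4^r\,kd\log n+24z$$
*mistakes on every sequence with at most $z$ errors. Its time per trial is*
$$2^{O(r+d)}\,(kd)^{4d/r}\,\lambda^{8d},$$
*where the constant in the exponent is absolute.*

**Proof of Theorem 1:** Take $r=\lceil 8/\epsilon\rceil$ and write $m=kd\log n$. Then $(kd)^{4d/r}\le m^{\epsilon d/2}$. Once $m$ exceeds a constant depending on $\epsilon$, we also have $2^{O(d)}\lambda^{8d}\le m^{\epsilon d/2}$. For smaller $m$ all parameters are bounded in terms of $\epsilon$. ∎

For fixed $d$, the choice $r=\lceil 8d/\epsilon\rceil$ gives the time bound $k^\epsilon(\log\log n)^{O(1)}$ stated in the introduction.

**Proof of Theorem 2:** We use the parameters
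$$M_0=576\,r^24^rkd\log n,\qquad L=\min\{\log n,\lceil\log 2M_0\rceil\},\qquad t=\lceil D/r\rceil,$$
$$H=4tL,\qquad K=3r^24^rH,\qquad Q=\lceil(12kK)^{1/r}\rceil .$$
Note that $L=O(\lambda)$ and $Q=O((kd\lambda)^{1/r})$.

The algorithm starts afresh after every $2M_0$ mistakes. We will show that a single run with $z$ errors has at most $M_0+12z$ mistakes. A completed run therefore has at least $M_0/12$ errors, and so at most 24 mistakes per error. Summing over the runs gives the stated mistake bound. From now on we consider one run.

**The grid.** For each coordinate $i\le D$ we keep a partition of $X_n$ into intervals called *cells*. Initially $X_n$ is the only cell. After a mistake on $x$, the cell that contains $x_i$ is halved unless it is a single point. (Halving at counterexamples is also used in [BGGM98].) At every time of the run there are at most $2^L$ cells per coordinate.

For each time $s$ we define a binary tree $T_i(s)$ whose nodes are intervals. Its upper part is an AVL tree, of height at most $2L$, whose leaves are the cells at time $s$. Below each cell the tree continues by repeated halving down to single points. The root is $X_n$, and every internal node is the disjoint union of its two children. Later mistakes do not change $T_i(s)$.

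**Sieves.** Divide the $D$ coordinates into nonempty groups $G_1,\ldots,G_g$ of size at most $t$, with $g\le r$.

A *station* is a word over $\{\mathsf Y,\mathsf U\}$ with fewer than $g$ letters $\mathsf Y$ and fewer than $r$ letters $\mathsf U$. If it has $j$ letters $\mathsf Y$ and $u$ letters $\mathsf U$, then its *group* is $G_{j+1}$ and its *level* is $r-1-u$. An *exit* is a word $\sigma\mathsf Y$, where $\sigma$ is a station with group $G_g$. There are fewer than $4^r$ stations and fewer than $4^r$ exits. An exit has at most $2r-1$ stations as prefixes.

A *test* is a pair $(\sigma,i)$, where $\sigma$ is a station and $i$ belongs to its group. A *setting* $\beta$ assigns a value $\beta_{\sigma,i}\in X_n$ to every test.

At each time $s$ we create, virtually, one *sieve* $(s,\beta)$ for every setting $\beta$. For each station the sieve holds a *load*, initially 0. For each test it holds a counter, initially 0, and a node $I_{\sigma,i}$ of $T_i(s)$ that contains $\beta_{\sigma,i}$, initially the root.

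An instance $x$ enters the sieve at the empty word. A station $\sigma$ of level $a$ handles it as follows.

1. If the load of $\sigma$ equals its *capacity* $HQ^{a+1}$, then $x$ is *dropped*. Otherwise $x$ is *admitted*.
2. An admitted instance takes the tests of $\sigma$ in order of increasing $i$. It *passes* $(\sigma,i)$ if $x_i\le\min I_{\sigma,i}$. If it passes them all, it moves to $\sigma\mathsf Y$.
3. Otherwise $x$ is *stopped* by the first test $(\sigma,i)$ that it does not pass. If $x_i>\max I_{\sigma,i}$, it is *rejected*. If not, it is *undecided*. An undecided instance moves to $\sigma\mathsf U$ if $a>0$, and is *lost* if $a=0$.

A sieve changes only when the learner makes a mistake. Every station that admitted the instance then adds 1 to its load, and every test at which the instance was undecided adds 1 to its counter. When the counter of a test of level $a$ reaches $Q^a$, it is reset to 0 and $I_{\sigma,i}$ is replaced by its child that contains $\beta_{\sigma,i}$. This child exists because $\min I_{\sigma,i}<x_i\le\max I_{\sigma,i}$.

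**The virtual variables.** Call the start time $s$ *live* at time $\tau$ if for some $a\in\{0,\ldots,r-1\}$ we have $Q^a\mid s$ and $0\le\tau-s<Q^{a+1}$. At most $rQ$ start times are live at once. (Lifetimes of this kind are familiar from the tracking of experts [HS09].)

For each sieve $(s,\beta)$ and exit $\pi$ there is a variable $u_{s,\beta,\pi}$. It has value 1 iff $s$ is live and the instance reaches $\pi$ in this sieve. It joins at time $s$ with weight
$$4^{-r-1}\prod_{(\sigma,i)}2^{-\operatorname{depth}(\{\beta_{\sigma,i}\})},$$
where depths are taken in $T_i(s)$. The sum of $2^{-\operatorname{depth}}$ over the leaves below a node $I$ is $2^{-\operatorname{depth}(I)}$. Hence each batch has weight at most $1/4$. Our learning algorithm is the algorithm of Section 3 on these variables.

Say that $(\sigma',i')$ *precedes* $(\sigma,i)$ if $\sigma'$ is a proper prefix of $\sigma$, or if $\sigma'=\sigma$ and $i'<i$.

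**(4.1)** *Let $Z$ be a set of tests that contains all predecessors of its members. Suppose that for every test in $Z$ the value of $\beta'$ lies in the interval that $(s,\beta)$ holds at time $\tau$. Then up to and including time $\tau$ the sieves $(s,\beta)$ and $(s,\beta')$ have the same intervals and counters on $Z$, and these tests treat every instance alike.*

This follows by induction on time. The arrivals at a station, and hence its load, are determined by the tests of its proper prefixes. The setting is consulted only when a child is chosen. Intervals only shrink, so on $Z$ the two settings choose the same children.

Fix $s$, an exit $\pi$ and a time. Put two variables $u_{s,\beta,\pi}$ in the same *block* if their sieves hold the same intervals at all tests of the stations that are prefixes of $\pi$. By (4.1), a block consists of exactly those settings whose values lie in these intervals, and its variables have agreed on all instances so far. Its initial weight was
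$$4^{-r-1}\,2^{-\sum\operatorname{depth}(I_{\sigma,i})},\tag{4.2}$$
where the sum is over the same tests.

**The mistake bound.** Suppose that the run has $M$ mistakes, of which $P$ are promotions. Fix the corner $b$ of a target box. A *halving* is an event in which, for some $i$, the cell containing $b_i$ is halved. One mistake may cause several halvings, but there are at most $D\log n$ in all.

Cut the sequence of mistakes greedily into *periods*. A period ends as soon as it contains $Q^r$ mistakes or at least $tL$ halvings. Since $tL\le D\log n$, the number of periods is at most
$$1+\frac{D\log n}{tL}+\frac M{Q^r}\ \le\ \frac{2D\log n}{tL}+\frac M{Q^r}.\tag{4.3}$$

Let $[s_0,s_r)$ be a period, and put $s_a=Q^a\lceil s_0/Q^a\rceil$ for $0<a<r$. Cutting at those $s_a$ that lie in the period divides it into at most $r$ *windows*. A window that is part of $[s_a,s_{a+1})$ starts at the multiple $s_a$ of $Q^a$ and has length at most $Q^{a+1}$. So the first time of each window is live throughout that window.

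Consider a window with first time $s$, and the sieve $(s,\beta)$ with $\beta_{\sigma,i}=b_i$ for all tests.

The interval $I_{\sigma,i}$ always contains the current cell of $b_i$. Indeed, both lie on the path to $b_i$ in $T_i(s)$, and the interval descends by at most one step per mistake. If the two are equal and the interval descends, then $x_i$ lies in the cell, so the cell is halved as well.

At time $s$ the cell has depth at most $2L$. Fewer than $tL$ halvings occur in a period before its last mistake. Hence at every time in the window and for every station $\sigma$,
$$\sum_{i}\operatorname{depth}(I_{\sigma,i})\le 2tL+tL=3tL.\tag{4.4}$$

Let $\sigma$ have level $a$. At most $Q^a(\operatorname{depth}(I_{\sigma,i})+1)$ mistakes of the window are undecided at $(\sigma,i)$, where the depth is taken at the last time of the window. By (4.4), at most $Q^a(3tL+t)\le HQ^a$ mistakes of the window are undecided at $\sigma$.

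It follows that this sieve drops no mistake of the window. A station of level $r-1$ receives at most $Q^r$ of them. A station of level $a<r-1$ has the form $\sigma'\mathsf U\mathsf Y\cdots\mathsf Y$, where $\sigma'$ has level $a+1$. It receives only instances that were undecided at $\sigma'$, and so at most $HQ^{a+1}$ mistakes. In both cases the capacity suffices.

An instance $x\le b$ is never rejected by this sieve, because $x_i\le b_i\le\max I_{\sigma,i}$. So each mistake $x\le b$ of the window is lost or reaches an exit. At most $4^rH$ mistakes are lost, since only stations of level 0 lose instances. Conversely, an instance that reaches an exit has passed a test for every coordinate, and so satisfies $x\le b$.

For each exit $\pi$ apply (3.2) to the block of $u_{s,\beta,\pi}$ at the last time of the window. By (4.2) and (4.4),
$$c+1\le 2r+3+3tL(2r-1)\le 2rH .$$
Each instance reaches at most one exit. Thus among the mistakes $x\le b$ of a window, the promotions outnumber the demotions by at most $4^r(2r+1)H\le 3r4^rH$. In a period they do so by at most $K$.

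Now sum over the periods and over the target boxes. A demotion inside a target box accounts for one error for that box, and a promotion outside all target boxes accounts for one error. By (4.3) and the choice of $Q$,
$$P\ \le\ kK\Big(\frac{2D\log n}{tL}+\frac M{Q^r}\Big)+z\ \le\ \frac{M_0}{12}+\frac M{12}+z .$$
With (3.1) this gives $M\le M_0+12z$, as claimed.

**The computation time.** Fix a sieve and a test $(\sigma,i)$ of level $a$. The instances that arrive at this test do not depend on $\beta_{\sigma,i}$. If we vary this one value, the intervals $I_{\sigma,i}$ therefore form a partition of $X_n$, with one counter per interval. We call it the *list* of the test. By (4.1), it depends only on the intervals at the preceding tests.

A mistake $x$ that arrives at the test raises the counter of the interval $J$ in the list with $\min J<x_i\le\max J$, if there is one. After $Q^a$ such mistakes $J$ is split.

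**(4.5)** *Let $\rho_i$ be the number of intervals in the list of $(\sigma,i)$ that lie to the right of $I_{\sigma,i}$. In every sieve and at every time, $\sum_i\rho_i\le HQ$.*

The left endpoint of each such interval was created by a different split. The interval $J$ that was split either contained $\beta_{\sigma,i}$ or lay to its right. The $Q^a$ mistakes counted by $J$ were undecided in our sieve in the first case, and rejected in the second. In both cases they were stopped by $(\sigma,i)$. A mistake raises at most one counter in a list and is stopped by at most one test of $\sigma$. Hence $Q^a\sum_i\rho_i$ is at most the load of $\sigma$, which is at most $HQ^{a+1}$. This proves (4.5).

Fix a live start time. A *configuration* of $\sigma$ is a choice of intervals, occurring in some sieve, for the tests of all proper prefixes of $\sigma$. An *extension* of it also specifies the intervals for the tests of $\sigma$ itself.

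Let $\sigma$ have $p\le t$ tests, and put $W=5LQ$. An extension of a given configuration is determined by the numbers $\rho_i$. By (4.5) the number of extensions is at most
$$\binom{HQ+p}{p}\le\frac{(tW)^p}{p!}\le e^tW^p .$$
A given instance $x$ is undecided in at most $te^tW^{t-1}$ of them. To see this, choose the test at which it is undecided. The interval there must contain $x_i$, so only the other $p-1$ numbers remain to be chosen.

Now count the configurations of $\sigma$ in which $x$ arrives at $\sigma$, by reading $\sigma$ from left to right. A letter $\mathsf Y$ that completes the group $G_j$ contributes a factor of at most $e^tW^{|G_j|}$. A letter $\mathsf U$ contributes a factor of at most $te^tW^{t-1}$. The completed groups and the group of $\sigma$ are distinct, and $(r-1)(t-1)\le D-1$. So these configurations have at most
$$(te^t)^{2r}\,W^{D+(r-1)(t-1)}\ \le\ 2^{O(r+d)}\,(LQ)^{4d-1}\tag{4.6}$$
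extensions altogether, where we used $rt\le D+r$.

The appendix shows that a trial takes $O(t)$ steps for each of these extensions, plus $O(DL+4^rt+rQ)$ steps. There are fewer than $4^r$ stations and at most $rQ$ live start times. The time per trial is therefore
$$2^{O(r+d)}L^{4d-1}Q^{4d}\ \le\ 2^{O(r+d)}(kd)^{4d/r}\lambda^{8d-1},$$
which is within the stated bound. ∎

## 5 Limits on the Computation Time When Mistakes Are Few

Theorem 1 makes the coefficient of $d$ in the exponent arbitrarily small. We now give a conditional proof that the exponent cannot be $o(d)$.

Let $G_h(N,p)$ be the random $h$-partite graph with $N$ vertices in each part and edge probability $p$. To obtain $G_h^*(N,p)$, choose a uniformly random vertex in each part and add all edges between the chosen vertices.

**Hypothesis PC:** *There is a $\kappa>0$ such that for every fixed $h$ and every fixed rational $\alpha\in(0,1)$, no randomized algorithm with running time $O(N^{\kappa/\alpha})$ distinguishes $G_h(N,N^{-\alpha})$ from $G_h^*(N,N^{-\alpha})$ with advantage $1/2$ for all large $N$.*

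This hypothesis is unproved. It is a multipartite analogue, for general algorithms, of a theorem of Rossman [Ros08]: constant-depth circuits of size $O(N^{c})$ do not notice a planted clique of any constant size in $G(N,N^{-\alpha})$ when $0<\alpha\le1/(2c-1)$.

**Theorem 3:** *Assume Hypothesis PC. For every $C\ge2$ there is a $\delta=\Omega(1/(C\log C))$ such that the following holds for each sufficiently large fixed $d$. No on-line learning algorithm for $\bigcup_{\le k}\mathrm{BOX}_n^d$ has, for all $k$, $n$ and $z$, both a mistake bound of $C(kd\log n+z)$ and time $O((kd\log n+z)^{\delta d})$ per trial.*

**Proof:** Put
$$w=\lceil\log(1000C)\rceil,\quad \eta=2^{-w},\quad \delta=\frac{\kappa}{10^6Cw},\quad \Delta=\Big\lfloor\frac d{15000C}\Big\rfloor,\quad \alpha=\frac{3w}\Delta,\quad h=\lfloor d/2\rfloor-2 .$$
Let $d$ be large, so that in particular $\alpha\le1/4$, and suppose that such an algorithm exists. For large $N$ put
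$$\ell=2\lceil\log N\rceil,\qquad J=\lfloor\ell/\Delta\rfloor,\qquad n=2^{3\ell},\qquad k=n/4 .$$

**A random sequence of examples.** We encode dyadic rectangles of equal area as points, as is done in lower bounds for $\epsilon$-nets [PT13]. Identify the strings of $2\ell$ bits, in lexicographic order, with $1,\ldots,2^{2\ell}$. The first $\ell$ bits of a string are its *head*, and the others are its *tail*. A tuple $a=(a_1,\ldots,a_{h+2})$ of strings defines the box $\prod_i([1,a_i]\times[a_i,n])$. If $d$ is odd, the last coordinate is unused.

A *shape* is a triple $(i,j,s)$ with $i<j\le h+2$ and $1\le s\le J$. A *probe* of this shape prescribes a prefix of length $\ell+s\Delta$ for $a_i$, a prefix of length $2\ell-s\Delta$ for $a_j$, and the empty prefix for all other strings. We encode it as the point that lists, for each index, the smallest and the largest string with the prescribed prefix. This point lies in the box of $a$ iff all the prescriptions hold.

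Each shape has $n$ probes, and exactly one of them lies in the box of $a$. A probe determines the heads of its two strings. The number of shapes is $S=\binom{h+2}2J\ge d^2\ell/(20\Delta)$.

Choose $k$ tuples independently and uniformly. Each of their boxes *marks* the probes it contains. In addition, *noise* marks each probe independently with probability $\eta$. Present all probes in a fixed order, shape by shape and with $s$ increasing. The label is 1 iff the probe is marked.

The expected number of errors is at most $\eta Sn$. So the probability of a mistake on a uniformly random probe is at most
$$C\Big(\frac{3d\ell}{4S}+\eta\Big)\le C\Big(\frac{15\Delta}d+\eta\Big)\le\frac1{500}.\tag{5.1}$$
The same bound holds if only $k-1$ boxes are used.

Let $a$ be the first tuple. Choose a shape uniformly, and let $q$ be the probe of this shape in the box of $a$. We compare the prediction on $q$ in three experiments.

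**First experiment: all marks are made.** The number $\mu$ of boxes that contain a given probe is binomial with mean $1/4$, so $\mathbf E\mu^2\le5/16$. The boxes are exchangeable. Hence the probability of a mistake on $q$ is $n/k$ times the average, over all probes, of $\mathbf E[\mu\cdot\mathbf 1_{\rm mistake}]$. By Cauchy–Schwarz and (5.1) this is at most $4\sqrt{5/16}\sqrt{1/500}=0.1$. Thus the prediction on $q$ is 1 with probability at least $0.9$.

**Second experiment: $a$ makes no marks.** Now $q$ is uniform and independent of the labels. The prediction on $q$ is 1 with probability at most $1/4+\eta+1/500<0.26$.

To simplify notation, let $q$ have shape $(1,2,s)$; other pairs are treated identically. The marks of $a$ in the shapes $(1,2,s')$ with $s'\ge s$ cannot affect the prediction on $q$, and we ignore them. Its remaining marks are of three types:

- type I, in the shapes $(1,2,s')$ with $s'<s$;
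- type II, in the shapes that involve exactly one of the indices 1 and 2;
- type III, in the shapes that involve neither.

**Third experiment: $a$ makes only its marks of type I.** Given $q$, the set $A$ of these probes is determined by the next $(s-1)\Delta$ bits of $a_2$. Two independent copies $A,A'$ share at least $y$ probes with probability at most $2^{-y\Delta}$. The likelihood ratio of the noise together with $A$, relative to the noise alone, has second moment
$$\mathbf E\,\eta^{-|A\cap A'|}\le\sum_{y\ge0}(\eta2^\Delta)^{-y}.$$
This tends to 1 as $d$ grows. For large $d$ the third experiment is therefore within total variation distance $0.01$ of the second. The prediction on $q$ is 1 with probability at most $0.27$.

**The reduction.** We are given a graph from $G_h(N,N^{-\alpha})$ or $G^*_h(N,N^{-\alpha})$, with parts numbered $3,\ldots,h+2$. Put $p=\eta^J$. Since $\ell\le3\log N$, we have $p\ge N^{-\alpha}$, and we add independent random edges to raise the edge probability to $p$.

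Sample the shape of $q$, the strings $a_1,a_2$, the tails of $a_3,\ldots,a_{h+2}$, and the noise. For $j\ge3$, each possible head of $a_j$ now determines $2J$ probes of type II. Let $V_j$ be the set of heads for which the noise has marked all these probes. Different heads determine disjoint sets of probes, so $|V_j|$ is binomial with mean $2^\ell p^2\ge N^{3/2}$. With probability $1-o(1)$ every $V_j$ has at least $N$ elements; otherwise we give up.

Map part $j$ of the graph into $V_j$ by a uniformly random injection. Each pair of vertices from different parts now determines $J$ probes of type III, and different pairs determine disjoint sets. If the pair is an edge, mark all $J$ probes. If it is not, resample their noise conditioned on not all $J$ being marked. Finally add the marks of type I and those of $k-1$ independent random boxes. Run the learner and output its prediction on $q$.

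If the graph is from $G_h(N,p)$, the resampling leaves the distribution of the noise unchanged. We obtain the third experiment, up to distance $o(1)$.

If the graph is from $G_h^*(N,p)$, take the image of the planted vertex in part $j$ as the head of $a_j$. Given these heads, the shapes of type III carry independent noise together with the marks of $a$. The shapes of type II carry pure noise, and the head of $a_j$ is uniform in $V_j$. In the first experiment, by contrast, the head is uniform among all $2^\ell$ heads and its marks are added to the noise. For each $j$, the latter joint distribution of head and marks has density $|V_j|/\mathbf E|V_j|$ relative to the former. By Chebyshev's inequality this density tends to 1 in probability. So we obtain the first experiment, up to distance $o(1)$.

The advantage is at least $0.9-0.27-o(1)>1/2$. The number of probes, and also $kd\log n+z$, is $O(N^7)$. So the reduction takes time $O(N^{7\delta d+7})$. For large $d$ we have $7\delta d+7\le\kappa d/(90000Cw)\le\kappa/\alpha$, which contradicts Hypothesis PC. ∎

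Our second limit is unconditional, but it concerns only the method of cutting boxes into pieces. It shows that $2^{O(r)}$ pieces per box force an exponent of order $d/r$, even when the points are known in advance.

**Theorem 4:** *Fix $r\ge1$ and an even $d\ge4r$. For every $n\ge2$ there is a set $Z\subseteq X_n^d$ of $m=\binom{d/2}rn^r$ points with the following property. If for every box $B$ the set $B\cap Z$ is a union of at most $2^r$ members of a family $\mathcal F$, then $|\mathcal F|\ge n^{d/4}=\Omega(m^{d/(4r)})$.*

**Proof:** Let $h=d/2$. The points of $Z$ are the assignments of values in $X_n$ to exactly $r$ of $h$ positions. A position with value $v$ is encoded by the two coordinates $(v,v)$, and an unassigned position by $(1,n)$.

For $a\in X_n^h$, the box $\prod_i([1,a_i]\times[a_i,n])$ contains exactly the $\binom hr$ restrictions of $a$. One of its pieces contains at least a $2^{-r}$ fraction of them. If this piece involves $f$ positions, then $2^{-r}\le\binom fr/\binom hr\le(f/h)^r$, and so $f\ge h/2$. Such a piece lies in at most $n^{h/2}$ of the $n^h$ boxes. ∎

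## 6 Conclusions

Letting the virtual variables depend on past mistakes lowers the exponent for learning unions of boxes from $2d$ to $\epsilon d$, at the price of a constant factor in the mistake bound. Under Hypothesis PC, a noise-tolerant learner cannot reach $o(d)$ at that price. Our result does not give polynomial time in variable dimension, which would include the learning of DNF formulas.

Two questions remain. With $C(kd\log n+z)$ mistakes and large $C$, we achieve the exponent $O(d/\log C)$, while Theorem 3 gives only $\Omega(d/(C\log C))$. Theorem 4 suggests that the upper bound is the right one. Also, Theorem 3 uses noise, and we do not know whether it holds for algorithms that have to work only on consistent sequences.

## Appendix: The data structure for Theorem 2

**Representation.** For each live start time we store all its sieves in one tree of *records*. A record for a station $\sigma$ represents one configuration of $\sigma$. It contains the load of $\sigma$ and the list of the first test of $\sigma$.

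An entry of a list contains an interval, its depth and its counter. It points to the resulting list of the next test of $\sigma$. For the last test of $\sigma$, the entry points instead to a record for $\sigma\mathsf Y$ and, if the level is positive, to a record for $\sigma\mathsf U$. The paths through the lists of a record thus correspond to the extensions of its configuration.

A record for an exit represents a block. It contains the number $f$ of promotions minus demotions on which the block had value 1. All these data are well defined by (4.1). The state of the sieve $(s,\beta)$ is obtained by following the entries that contain the values of $\beta$.

**Prediction.** For an instance $x$ we search each tree from its root. A record whose load equals its capacity is not searched further. Any other record of a station is entered in the mode *clear*. In this mode the entries $I$ of a list for coordinate $i$ are treated as follows.

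- If $x_i\le\min I$, follow the entry and remain clear.
- If $\min I<x_i\le\max I$, follow the entry and switch to the mode *undecided*.
- If $x_i>\max I$, do not follow the entry.

In the mode undecided we follow all entries. After the last test we go to $\sigma\mathsf Y$ if the mode is clear, and otherwise to $\sigma\mathsf U$, if it exists.

The search reaches exactly the blocks that have value 1. By (4.2) such a block has weight $2^{f-2r-2-\sum\operatorname{depth}}$, and the sum of depths is accumulated on the way down. Every record that is searched represents a configuration in which $x$ arrives. The work for it is at most $O(t)$ times its number of extensions, which is the quantity counted in (4.6).

**Update.** After a mistake we repeat the search and make new copies of the records and lists that it visits. Everything else is shared with the old version. This is path copying [DSST89].

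In the copies we raise the load of each record that admitted $x$, raise the counter of each entry at which the mode switched, and change $f$ by $\pm1$ at each exit reached. If a counter at level $a$ reaches $Q^a$, we first finish the update below its entry. We then replace the entry by two entries for the children of its interval, with counters 0 and with the same pointers.

This last step takes constant time. It is correct because the two halves have had the same history, including the present mistake. No stored object is ever overwritten, so a later update through one of the two entries does not affect the other. An update therefore has the same order of cost as a prediction.

**Remaining costs.** The $D$ AVL trees are also updated by path copying. This takes $O(DL)$ steps and preserves their earlier versions. Nodes of $T_i(s)$ below the cells are computed from their endpoints when needed. The tree for a new start time has one entry per list and is built in $O(4^rt)$ steps. Expired start times are removed in $O(rQ)$ steps.

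Arithmetic on long weights can be avoided, since every block weight is a power of 2 that can be stored by its exponent. To compare a sum of such terms with 1, keep them in a heap. As long as all terms are below 1, merge the two smallest if they are equal, and otherwise discard the smallest. Discarding is harmless, because 1 and all remaining terms are multiples of twice the discarded term. The heap costs an extra factor $O(d\lambda)$, which the bound of Theorem 2 allows for. ∎
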